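\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dd}{dd}
\DeclareMathOperator{\diag}{diag}

\title{Necessity of the discrete flow property for accelerating nondegenerate algebraic iterations and its application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified AB-algorithm and the doubling algorithms accelerate a fixed-point iteration by computing only the iterates with indices $1,r,r^2,\ldots$. A discrete flow property is known to be sufficient for this. We prove that it is also necessary for every algebraic iteration that is nondegenerate, in the sense that it converges r-linearly to a point where the iteration map is analytic and has a nonsingular Jacobian. If a semialgebraic recursion in any finite number of variables produces these iterates for one integer $r\ge2$, then all iterates can be read off from the powers of one matrix, and hence from one run of the AB-algorithm. If the iteration is moreover rational, it is a normalized power method defined over the field of its data. As an application, we give tests for the existence of an acceleration of a nondegenerate rational iteration in terms of degrees and of numbers of digits.
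\end{abstract}

\section{Introduction}

We begin with some notation. For a square matrix $A$, we write $\lambda(A)$ for its spectrum and $\rho(A)$ for its spectral radius. The $k$-fold composition of a map $f$ is $f^k$. For $z\in\C^s$, $\alpha\in\mathbb{N}^s$ and an integer $k$, we put $z^\alpha=\prod z_i^{\alpha_i}$, $|\alpha|=\sum\alpha_i$ and $z^k=(z_1^k,\ldots,z_s^k)$. A map is \emph{semialgebraic} if its graph is described by a finite Boolean combination of real polynomial inequalities. Partially defined maps are extended by zero.

Regarding matrices as vectors, consider a fixed-point iteration
\begin{equation}\label{eq:it}
X_{k+1}=f(X_k),\qquad X_0\in\C^n .
\end{equation}
Given an integer $r\geq2$, we say that \eqref{eq:it} has an \emph{acceleration of order $r$} if there are an integer $d$, a point $Y_0\in\mathbb{R}^d$, and semialgebraic maps $G:\mathbb{R}^d\to\mathbb{R}^d$ and $\pi:\mathbb{R}^d\to\C^n$ such that
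\begin{equation}\label{eq:acc}
Y_{m+1}=G(Y_m),\qquad \pi(Y_m)=X_{r^m},\qquad m\ge0 .
\end{equation}
Thus an acceleration may carry auxiliary matrices of any fixed size and may use arbitrary constants. Each step may involve a bounded number of arithmetic operations, conjugations, comparisons and square roots, so pivoting and QR factorizations are allowed. Our aim is to decide which iterations have an acceleration.

The classical examples are the doubling algorithms for Riccati-type equations; see \cite{And,Pol,LLXLL} and their references. Lin and Chiang \cite{LC16} obtained every order from the AB-algorithm
\begin{equation}\label{eq:AB}
A_k=A_1(A_1+B_{k-1})^{-1}A_{k-1},\qquad B_k=B_{k-1}(A_1+B_{k-1})^{-1}B_1 ,
\end{equation}
by proving that $Z_k=(A_k,B_k)$ has a \emph{discrete flow property}
\begin{equation}\label{eq:flow}
Z_{i+j}=F(Z_i,Z_j),\qquad i,j\ge1 .
\end{equation}
In \cite{LC20} they asked when a general iteration admits an operator that sends $X_{r^m}$ to $X_{r^{m+1}}$, and they showed that an associative law suffices. Outside this class the situation has been unclear. For instance, the doubling iteration of Guo and Liang \cite{GL} for stochastic Riccati equations uses matrices whose sizes grow at each step. All of these works give sufficient conditions, and we know of no earlier converse.

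We prove a converse under the following assumptions.
\begin{itemize}
\item[(H1)] The iterates converge r-linearly to a point $X_*$, that is, $\limsup_k\|X_k-X_*\|^{1/k}<1$.
\item[(H2)] Near $X_*$ the map $f$ is holomorphic and algebraic, that is, each entry satisfies an equation $P(X,f_i(X))=0$ with a polynomial $P\ne0$.
\item[(H3)] The Jacobian $f'(X_*)$ is nonsingular.
\end{itemize}
The point $X_*$ need not be attracting or an isolated fixed point. Iterations that involve conjugate transposes are handled by taking real and imaginary parts as the unknowns. We call \eqref{eq:it} \emph{rational over} a field $K\subseteq\C$ if $X_0\in K^n$ and $f$ is a vector of polynomials over $K$ divided by a polynomial over $K$ that vanishes neither at $X_*$ nor at any $X_k$.

Our main result is Theorem~\ref{thm:main}. Under (H1)--(H3), an acceleration of one order exists if and only if $X_k$ is a fixed semialgebraic function of a sequence satisfying \eqref{eq:flow} with $F$ semialgebraic. That sequence can always be generated by \eqref{eq:AB}, so the AB-algorithm is universal for this class, and one order implies all orders. For an iteration that is rational over $K$, the condition takes the explicit form
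\begin{equation}\label{eq:power}
X_k=\frac{HM^kv}{u^TM^kv},\qquad k\ge1,
\end{equation}
where the matrices $H,M$ and the vectors $u,v$ have entries in $K$.

A count of degrees or digits does not give this conclusion, because a rational map $G$ only forces them to grow polynomially in $k$. Consider the two iterations
\begin{equation}\label{eq:pair}
(x,y)\mapsto(x/2,\;xy)\qquad\text{and}\qquad (x,y)\mapsto(x/2,\;(1-x)y),
\end{equation}
both started at $(1/2,1)$. In each of them $y_k$ has denominator $2^{k(k+1)/2}$. The first has the doubling formula $(x_{2k},y_{2k})=(2x_k^2,\,y_k^4/(2x_k))$, whereas we shall see that the second has no acceleration. The first satisfies (H1) and (H2) but has too many digits for \eqref{eq:power} to hold over $\Q$, so (H3) cannot be omitted.

The proof is arithmetic. We expand $X_k$ in a power series. The acceleration gives a nonlinear Mahler equation for this series, which makes its coefficients integral in a suitable sense. The iteration, run backwards, gives a meromorphic continuation. Integrality and continuation together imply rationality, by the idea of Borel and Dwork \cite{Dw}. The closest results known to us concern series that satisfy two \emph{linear} functional equations \cite{AB,SS}, with extensions in \cite{ADHW} and, for special nonlinear Mahler equations, in \cite{MNS}. There the two operators commute, up to a constant factor. Here they do not, and both equations are arbitrary algebraic ones.

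In section 2 we construct the expansion and establish its properties. In section 3 we prove the main theorem. Section 4 derives two tests and applies them to examples, and section 5 contains concluding remarks.

\section{The Expansion of the Iterates and Its Properties}

Fix integers $s,c,N\ge1$ and $r\geq 2$. Fix also $q\in\C^s$ with $0<|q_i|<1$ whose entries are multiplicatively independent, that is, $q^\beta\ne1$ for $0\neq\beta\in\Z^s$. We consider formal series
\begin{equation}\label{eq:series}
\phi(t,z)=\sum_{\alpha\in\mathbb{N}^s}p_\alpha(t)z^\alpha,\qquad p_\alpha(t)=\sum_{0\le j\le c|\alpha|}\phi_{j\alpha}t^j .
\end{equation}
Let $\cA$ consist of those with $|\phi_{j\alpha}|\le C^{1+|\alpha|}$ for some $C$. These are exactly the series obtained by substituting
\[
w(t,z)=(t^jz_i)_{1\le i\le s,\ 0\le j\le c}
\]
in a convergent power series. Hence $\cA$ is a Noetherian local domain. If $\fm$ is its maximal ideal, then $\fm^l$ consists of the series with $p_\alpha=0$ for $|\alpha|<l$. Since $w(k,q^k)\to0$, every $\phi\in\cA$ can be evaluated at $(k,q^k)$ for large $k$. The substitutions $k\mapsto k+N$ and $k\mapsto rk$ correspond to
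\[
(\sigma\phi)(t,z)=\phi(t+N,q_1^Nz_1,\ldots,q_s^Nz_s),\qquad (\mu\phi)(t,z)=\phi(rt,z^r).
\]
Here $\sigma$ is an automorphism of $\cA$ and $\mu$ is an injective endomorphism. Both extend to the field of fractions, and
\begin{equation}\label{eq:BS}
\sigma\mu=\mu\sigma^r .
\end{equation}

\begin{Lemma}\label{lem:exp}
Assume \emph{(H1)--(H3)}. One can choose $s,c,N,q$ so that for each residue class modulo $N$ there is $\Phi\in\cA^n$, with constant term $X_*$, such that $X_k=\Phi(k,q^k)$ for all large $k$ in that class. The $q_i$ are algebraic over the field generated by $\lambda(f'(X_*))$.
\end{Lemma}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_l$ be the eigenvalues of $f'(X_*)$ in the open unit disk. By the holomorphic strong stable manifold theorem \cite[\S6]{Ru}, an invariant complex submanifold passes through $X_*$, is tangent to their invariant subspace, and contains $X_k$ for large $k$. By (H3) and the Poincar\'e--Dulac theorem \cite[Appendix]{RR}, it has holomorphic coordinates in which $f$ takes the form
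\[
y_i\mapsto\lambda_iy_i+h_i(y_1,\ldots,y_{i-1}),
\]
with polynomials $h_i$ vanishing at $0$. Solving these recurrences in turn, we find that for large $k$ each coordinate of $X_k$ is a finite sum of terms $p(k)\gamma^k$, where $p$ is a polynomial and $\gamma$ is a nonempty product of the $\lambda_i$.

It remains to write $\lambda_i=\zeta_iq^{\alpha_i}$ with $\zeta_i^N=1$ and $0\ne\alpha_i\in\mathbb{N}^s$. The multiplicative group generated by $1/2$ and the $\lambda_i$ is the product of a finite group, of order $N$ say, and a copy of $\Z^s$. On $\Z^s$ the function $\ell=-\log|\cdot|$ is linear, and it is positive at the components $v_i$ of the $\lambda_i$. Enclose the points $v_i/\ell(v_i)$ in the interior of a simplex in the hyperplane $\ell=1$, and perturb its vertices. This gives a basis $e_1,\ldots,e_s$ of $\Q^s$ with $\ell(e_j)>0$ whose cone contains every $v_i$. After dividing the basis by an integer, we have $\Z^s\subseteq\bigoplus\Z e_j$. The inclusion $\Z^s\to\C^*$ extends to this larger lattice by extracting roots, and it remains injective because the index is finite. Let $q_j$ be the image of $e_j$, and take $c$ larger than the degrees of all the polynomials $p$.
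\end{proof}

An acceleration gives information only at the indices $r^m$. The next lemma shows that this is enough. For algebraic $q$ and series without $t$, it is a case of Masser's vanishing theorem \cite{Ma}. We need it for arbitrary complex $q$.

\begin{Lemma}\label{lem:van}
If $\phi\in\cA$ vanishes at $y_m=(r^m,q^{r^m})$ for all large $m$, then $\phi=0$.
\end{Lemma}

\begin{proof}
The series with this property form an ideal $I=(h_1,\ldots,h_e)$, and $\mu I\subseteq I$. For $\eta\in\C^{1+s}$ put $\partial_\eta=\eta_0\partial_t+\sum_i\eta_iz_i\partial_{z_i}$. This derivation preserves $\cA$ and satisfies $\partial_\eta\mu=r\mu\partial_\eta$. Define the subspaces
\[
T(y)=\{\eta:\ \partial_\eta h_i(y)=0,\ 1\le i\le e\}.
\]
If $h\in I$, the product rule shows that for all large $m$ we have $\partial_\eta h(y_m)=0$ whenever $\eta\in T(y_m)$. Taking $h=\mu h_i$ gives $T(y_m)\subseteq T(y_{m+1})$ for large $m$. Hence $T(y_m)$ is eventually a fixed space $T$, and $\partial_\eta I\subseteq I$ for all $\eta\in T$.

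For small $\varepsilon>0$, let $S$ be the set of $y\in\C\times(\C^*)^s$ such that $\|w(y)\|<\varepsilon$, all $h_i(y)=0$, and $T(y)=T$. The map $w$ is an algebraic embedding of $\C\times(\C^*)^s$, and $w(S)$ is a bounded semianalytic set. Such a set is a finite union of connected real analytic manifolds \cite[\S2]{BM}. Therefore two points $y_m,y_{m'}$ with $m<m'$ are joined by a smooth path in $S$. Differentiating $h_i=0$ along the path gives $(\dot t,\dot z_1/z_1,\ldots,\dot z_s/z_s)\in T$. Integrating, we get $\eta\in T$ with
\[
\exp(\eta_i)=q_i^{\,r^{m'}-r^m},\qquad 1\le i\le s .
\]
In particular, $\eta_1,\ldots,\eta_s$ are linearly independent over $\Q$.

On the finite-dimensional space $\cA/\fm^l$, the operator $\partial_\eta$ therefore has the distinct eigenvalues $\sum\alpha_i\eta_i$, $|\alpha|<l$, with generalized eigenspaces $\{p(t)z^\alpha\}$. The image of $I$ is an invariant subspace. So each term $p_\alpha(t)z^\alpha$ of $\phi$ lies in $I+\fm^l$ for every $l$, and hence in $I$ by Krull's intersection theorem. Thus $p_\alpha(r^m)=0$ for large $m$, and $p_\alpha=0$.
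\end{proof}

We now turn to the arithmetic of the coefficients. For a finite list $\xi$ of complex numbers and $a\in\C$, define
\[
\size(a)=\min\Big\{\sum_\kappa|n_\kappa|2^{|\kappa|}:\ a=\sum_\kappa n_\kappa\xi^\kappa,\ n_\kappa\in\Z\Big\},
\]
where the sums are finite and $\size(a)=\infty$ if $a\notin\Z[\xi]$. The size is subadditive and submultiplicative, and it does not increase when $\xi$ is enlarged. If $\tau$ is a field automorphism of $\C$, then
\begin{equation}\label{eq:tau}
|\tau a|\le\size(a)^{e}\qquad\text{whenever } e\ge1\text{ and }2^e\ge\max_i|\tau\xi_i| .
\end{equation}
We call the series \eqref{eq:series} \emph{tame} if $\size(\phi_{j\alpha})\le C^{1+|\alpha|}$ for some $\xi$ and $C$. Likewise, $\sum a_mx^m$ is tame if $\size(a_m)\le C^{1+m}$. The following lemma is an analogue of Eisenstein's theorem on algebraic series; see \cite{Ni} for estimates of this kind in Mahler's method.

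\begin{Lemma}\label{lem:eis}
Let $\phi$ be a formal series of the form \eqref{eq:series}. If $\phi,\mu\phi,\mu^2\phi,\ldots$ are algebraically dependent over $\C$, then $\phi$ is tame.
\end{Lemma}

\begin{proof}
Choose $P\neq0$ with $P(\phi,\ldots,\mu^d\phi)=0$, first with $d$ minimal and then with minimal total degree. Since $\mu$ is injective, $P$ involves its first variable. Hence the partial derivative $\Delta=\partial_0P(\phi,\ldots,\mu^d\phi)$ in that variable is nonzero. Only finitely many monomials of $\Delta$ are minimal for divisibility. We can therefore give $t,z_1,\ldots,z_s$ positive integer weights for which $\Delta$ has a single term $\delta$ of least weight $\nu$.

Fix $m>\nu$ so large that every monomial $t^jz^\alpha$ with $0\le j\le c|\alpha|$ and weight greater than $m$ has $|\alpha|\ge2\nu+2$. Call these monomials \emph{high}. The operator $\mu$ sends a high monomial to $r^j$ times a high monomial and raises its weight by at least $|\alpha|$.

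Write $\phi=\phi_0+\psi$, where $\psi$ collects the high terms and $\phi_0$ is a polynomial. Expanding $P$ at $(\phi_0,\ldots,\mu^d\phi_0)$ and dividing by $\delta$, we obtain
\begin{equation}\label{eq:fix}
\psi=Q_0+Q_1\psi+\sum_{e}Q_e\prod_{i=0}^d(\mu^i\psi)^{e_i}.
\end{equation}
The sum is finite and omits $e=0$ and $e=(1,0,\ldots,0)$. The $Q$'s are Laurent polynomials, the terms of $Q_1$ have weight at least $1$, and those of $Q_e$ have weight at least $-\nu$. Every term on the right, apart from $Q_0$, has strictly larger weight than each term of $\psi$ used to form it. It follows that the terms of $Q_0$ have weight greater than $m$. It also follows that the part $\psi_{l+1}$ of $\psi$ of weight at most $l+1$ is a truncation of the right side of \eqref{eq:fix} evaluated at $\psi_l$.

Let $\xi$ list the coefficients of $\phi_0$ and of the $Q$'s, and let $C_1$ be the sum of the sizes of the latter. Take $\varepsilon>0$ with $r^c\varepsilon^{1/2}\le1$ and $C_1\varepsilon\le1$. For a Laurent polynomial $g$, let $\|g\|$ be the sum over its terms of $\size(\text{coefficient})\,\varepsilon^{\text{weight}}$. This is subadditive and submultiplicative. For a high monomial we have $r^j\varepsilon^{|\alpha|}\le\varepsilon^{|\alpha|/2}\le\varepsilon^{\nu+1}$, so $\|\mu^i\psi_l\|\le\varepsilon^{\nu+1}\|\psi_l\|$ for $i\ge1$. If $\|\psi_l\|\le\varepsilon^m$, then \eqref{eq:fix} yields
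\[
\|\psi_{l+1}\|\le C_1\max\{\varepsilon^{m+1},\varepsilon^{2m-\nu}\}\le\varepsilon^m .
\]
As $\psi_m=0$, the bound holds for all $l$. Thus a coefficient of $\psi$ of weight $l$ has size at most $\varepsilon^{-l}$, and $l=O(|\alpha|)$.
\end{proof}

Next we give a version of the Borel--Dwork criterion that allows transcendental coefficients. The usual product formula is replaced by an average over a torus, as in the theory of heights over finitely generated fields \cite{Mo}. Call a field automorphism $\tau$ of $\C$ \emph{admissible} if $|\tau q_i|<1$ for all $i$. It acts on series through their coefficients.

\begin{Lemma}\label{lem:BD}
Let $a=\sum a_mx^m$ be tame. If $\tau a$ extends to a meromorphic function on $\C$ for every admissible $\tau$, then $a$ is rational.
\end{Lemma}

\begin{proof}
By Kronecker's criterion, it suffices to show that $D_m=\det(a_{i+j})_{0\le i,j<m}$ vanishes for all large $m$. We have $\size(D_m)\le m!\,C^{m^2}\le2^{\kappa m^2}$ for some integer $\kappa$. Hence $D_m$ is an integer polynomial in $\xi$ of degree at most $\kappa m^2$, and the moduli of its coefficients have sum at most $2^{\kappa m^2}$.

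Let $\tau$ be admissible and let $R>1$. There is a polynomial $B$, of degree $l$ say, such that $B(0)=1$ and $B\cdot\tau a=\sum b_mx^m$ with $b_m=O(R^{-m})$. Row operations replace each row $i\ge l$ of $\tau D_m$ by $(b_{i+j})_j$. Hence $|\tau D_m|\le m!\,e^{O(m)}R^{-m(m-1)/2}$. Since $R$ is arbitrary,
\begin{equation}\label{eq:small}
|\tau D_m|^{1/m^2}\to0 .
\end{equation}

Let $\theta=(\theta_1,\ldots,\theta_p)$ be a transcendence basis of $E=\Q(\mathrm{i},\xi,q)$ over $\Q(\mathrm{i})$, where $\mathrm{i}^2=-1$. Call $\theta'\in\C^p$ generic if its entries are algebraically independent. By continuing a primitive element of $E$ analytically in $\theta$, we see that for generic $\theta'$ near $\theta$ there is a $\Q(\mathrm{i})$-embedding $E\to\C$ that sends $\theta$ to $\theta'$ and keeps every $q_i$ in the open unit disk. It extends to an admissible automorphism. After an affine change of $\theta$ over $\Q(\mathrm{i})$, this holds for all generic $\theta'$ on the torus $|\theta'_1|=\cdots=|\theta'_p|=1$. These points have full measure. (For $p=0$ the torus is a point.)

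Choose $0\ne g\in\Z[\mathrm{i}][\theta]$ such that every $g\xi_j$ is integral over $\Z[\mathrm{i}][\theta]$. Then the norm $P_m$ of $g^{\kappa m^2}D_m$ from $E$ to $\Q(\mathrm{i},\theta)$ lies in $\Z[\mathrm{i}][\theta]$. At a generic point $\theta'$ of the torus, $P_m(\theta')$ is the product of the images of $g^{\kappa m^2}D_m$ under the $\Q(\mathrm{i})$-embeddings that send $\theta$ to $\theta'$. The images of $g$ and $g\xi_j$ are bounded uniformly in $\theta'$, so each factor has modulus at most $C_2^{m^2}$ for a constant $C_2$. One of the embeddings satisfies \eqref{eq:small}. Thus $m^{-2}\log|P_m|$ is uniformly bounded above on the torus and tends to $-\infty$ almost everywhere. By Fatou's lemma, its mean tends to $-\infty$.

On the other hand, Jensen's formula, applied one variable at a time, shows that the mean of $\log|P|$ is nonnegative for every nonzero polynomial $P$ over $\Z[\mathrm{i}]$. Hence $P_m=0$, and so $D_m=0$, for large $m$.
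\end{proof}

To obtain a continuation we must run the iteration backwards in a single-valued way. For this we use a theorem of Chatzidakis and Hrushovski, which in characteristic zero goes back to work of Willis.

\begin{Lemma}[{\cite[1.4, 1.6, 1.8 and 1.10(4)]{CH}}]\label{lem:CH}
Let $\omega$ be a $\C$-automorphism of a field containing $\C$, and let $a$ be a finite tuple such that $\omega a$ is algebraic over $\C(a)$. Then the limit
\[
\dd(a)=\lim_{k\to\infty}[\C(a,\omega^ka):\C(a)]^{1/k}
\]
exists, is finite, and depends only on the algebraic closure of $\C(a)$. If $\dd(a)=1$, there is a finite tuple $b$ in $\C(a,\omega a,\omega^2a,\ldots)$ such that $a$ is algebraic over $\C(b)$ and $\omega b$ has entries in $\C(b)$.
\end{Lemma}

These lemmas combine into the following rigidity result.

\begin{Theorem}\label{thm:rig}
Let $a$ be a finite tuple in $\cA$ such that $\sigma a$ and $\mu a$ are algebraic over $\C(a)$. Then the entries of $a$ are algebraic over $\C(t,z)$. If, in addition, $\sigma a$ has entries in $\C(a)$, then the entries of $a$ belong to $\C(t,z)$.
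\end{Theorem}

\begin{proof}
Put $E=\C(a)$, and let $L$ be the algebraic closure of $E$ in the field of fractions of $\cA$. The fields $\sigma E$ and $\mu E$ lie in $L$ and have the same transcendence degree as $E$, so $L$ is algebraic over both. Hence $\sigma L=L$ and $\mu L\subseteq L$. Since $L$ has finite transcendence degree, Lemma~\ref{lem:eis} shows that every element of $\cA\cap L$ is tame.

First we apply Lemma~\ref{lem:CH} with $\omega=\sigma^{-1}$. By \eqref{eq:BS} we have $\omega^k\mu=\mu\omega^{rk}$, so
\[
[\C(\mu a,\omega^k\mu a):\C(\mu a)]=[\C(a,\omega^{rk}a):\C(a)] .
\]
Thus $\dd(a)=\dd(\mu a)=\dd(a)^r$, which forces $\dd(a)=1$. Let $b$ be the tuple given by the lemma. If $\sigma E\subseteq E$, then $E\subseteq\omega E\subseteq\omega^2E\subseteq\cdots$ and $[\omega E:E]=\dd(a)=1$, and in this case we take $b=a$. Both assertions will follow once we show that each $b_i$ lies in $\C(t,z)$.

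Write $b_i=g_i/g_0$, where the $g_j$ are polynomials in $a,\omega a,\ldots$. They lie in $\cA\cap L$ and are therefore tame. Since $\omega b$ has entries in $\C(b)$, we have $b_i\in\C(\sigma^kb)$ for every $k\ge1$. Fixing $i$, we obtain
\begin{equation}\label{eq:back}
g_i/g_0=U_k/V_k ,
\end{equation}
where $U_k$ and $V_k\ne0$ are polynomials in the series $\sigma^kg_j$.

Let $\Bbbk\subset\C$ be a countable field containing the entries of $q$, the coefficients of the $g_j$, and the coefficients of all these polynomials. Choose $(t_0,z_0)\in\C^{1+s}$ with entries algebraically independent over $\Bbbk$. The substitution $\widetilde\phi(x)=\phi(t_0,xz_0)$ is injective on series with coefficients in $\Bbbk$. Adjoining $t_0,z_0$ to $\xi$ shows that the $\widetilde g_j$ are tame. Write $\widetilde g_0=\gamma x^\nu(1-h)$ with $\gamma\neq0$ and $h(0)=0$. Adjoining $1/\gamma$ to $\xi$ and summing a geometric series shows that $\psi=x^\nu\widetilde g_i/\widetilde g_0$ is tame.

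Let $\tau$ be admissible. By \eqref{eq:tau} and the degree bound in \eqref{eq:series}, the radius of convergence of $\tau\widetilde{\sigma^kg_j}$ is at least a positive constant times
\[
k^{-c}\big(\max_l|\tau q_l|\big)^{-kN},
\]
which tends to infinity with $k$. By \eqref{eq:back}, $\tau\psi=x^\nu\,\tau\widetilde U_k/\tau\widetilde V_k$ is meromorphic on arbitrarily large disks. Lemma~\ref{lem:BD} shows that $\psi$ is rational, and it is then rational over the field $\Bbbk(t_0,z_0)$, which contains its coefficients.

By the choice of $(t_0,z_0)$, there are thus polynomials $A$ and $B\neq0$ such that
\[
B(t,z,x)\,g_i(t,xz)=A(t,z,x)\,g_0(t,xz).
\]
Replace $z$ by $z/x$ and compare the coefficients of a power of $x$ that occurs in $B(t,z/x,x)$. This gives $g_i/g_0\in\C(t,z)$.
\end{proof}

In one variable the theorem gives a nonlinear result of the type studied in \cite{AB,SS}.

\begin{Corollary}
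Let $0<|q|<1$, let $r\ge2$ be an integer, and let $\phi\in\C[[z]]$. Suppose that each of the two families $\{\phi(q^iz)\}_{i\ge0}$ and $\{\phi(z^{r^j})\}_{j\ge0}$ is algebraically dependent over $\C(z)$. Then $\phi$ is algebraic over $\C(z)$.
\end{Corollary}

\begin{proof}
Each family generates a field of finite transcendence degree, so $\phi\in\cA$ by Lemma~\ref{lem:eis} and \eqref{eq:tau}. Choose $N$ to minimize the transcendence degree of $E=\C(z,\sigma^i\phi:i\ge0)$. Then $E$ is algebraic over $\C(z,\sigma^{ir^j}\phi:i\ge0)$ for every $j$. By \eqref{eq:BS}, each $\mu^jE$ is therefore algebraic over $E'=\C(z,\sigma^i\mu^j\phi:i,j\ge0)$.

The field $E'$ is algebraic over a subfield in which $j$ is bounded, and $\sigma^i\mu^j\phi\in\mu^jE$. Hence $E'$ has finite transcendence degree, and $\sigma E'$ and $\mu E'$ are algebraic over it. Apply Theorem~\ref{thm:rig} to a tuple that contains $\phi$ and a transcendence basis chosen from the generators of $E'$.
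\end{proof}

\section{Characterization of Accelerated Iterations}

We can now prove the converse announced in the introduction.

\begin{Theorem}\label{thm:main}
Suppose that \eqref{eq:it} satisfies \emph{(H1)--(H3)}. Then the following statements are equivalent. In them, $\pi$ and $F$ denote semialgebraic maps between finite-dimensional spaces, and $k$ runs over all positive integers.
\begin{itemize}
\item[\emph{(a)}] The iteration has an acceleration of some order $r\ge2$.
\item[\emph{(b)}] The iteration has an acceleration of every order $r\ge2$.
\item[\emph{(c)}] $X_k=\pi(Z_k)$ for a sequence with the discrete flow property \eqref{eq:flow}.
\item[\emph{(d)}] $X_k=\pi(A_k,B_k)$, where $(A_k,B_k)$ is generated by the AB-algorithm \eqref{eq:AB} from a pencil with $B_1=I$ and $\rho(A_1)<1$.
\item[\emph{(e)}] $X_k=\pi(M^k)$ for a square matrix $M$.
\end{itemize}
If the iteration is rational over $K$, they are also equivalent to:
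\begin{itemize}
\item[\emph{(f)}] Formula \eqref{eq:power} holds with $H,M,u,v$ over $K$ and $u^TM^kv\ne0$.
\end{itemize}
\end{Theorem}

\begin{proof}
The implications (b)$\Rightarrow$(a) and (f)$\Rightarrow$(e) are clear. Assume (e), and put $A_1=\gamma\diag(M,1)$ with $\gamma>0$ so small that $\rho(A_1)<1$. The matrices $S_k=\sum_{j<k}A_1^j$ are nonsingular, and \eqref{eq:AB} gives $A_k=A_1^kS_k^{-1}$ and $B_k=S_k^{-1}$ without breakdown. Since $B_k^{-1}A_k=\gamma^k\diag(M^k,1)$, we get (d). The implications (d)$\Rightarrow$(c)$\Rightarrow$(b) are due to Lin and Chiang \cite{LC16,LC20}: one has
\[
A_{i+j}=A_i(A_i+B_j)^{-1}A_j,\qquad B_{i+j}=B_j(A_i+B_j)^{-1}B_i ,
\]
and $r-1$ applications of $F$ lead from $Z_k$ to $Z_{rk}$.

It remains to derive (e) and (f) from (a). We do this in three parts.

\emph{Part 1: the expansion is algebraic.} Take $s,c,N,q$ from Lemma~\ref{lem:exp}. Replacing $G$ by an iterate, and so $r$ by a power, we may assume that $r^2\equiv r\pmod N$. Let $\Phi$ be the expansion for the class of $r$, which contains $r^m$ for all $m\geq1$. Lemma~\ref{lem:van} gives
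\begin{equation}\label{eq:shift}
\sigma\Phi=f^N(\Phi).
\end{equation}

Fix an entry $\phi=\Phi_i$. The semialgebraic map
\[
Y\mapsto\big(\pi_i(Y),\pi_i(G(Y)),\ldots,\pi_i(G^d(Y))\big)
\]
sends $\mathbb{R}^d$ into a real algebraic subset of $\C^{d+1}$ of dimension at most $d$. The ring of complex-valued polynomial functions on this subset has Krull dimension at most $d$. So the $d+1$ complex coordinates satisfy on it a relation $P=0$, where $P$ is a nonzero complex polynomial. By \eqref{eq:acc} and Lemma~\ref{lem:van},
\[
P(\phi,\mu\phi,\ldots,\mu^d\phi)=0 .
\]
Thus some $\mu^j\phi$ with $j\le d$ is algebraic over $\C(\phi,\ldots,\mu^{j-1}\phi)$. Applying $\mu^{d+1-j}$, and doing this for each entry, we see that $\mu a$ is algebraic over $\C(a)$, where $a=(\Phi,\mu\Phi,\ldots,\mu^d\Phi)$.

Next, $f(\Psi)$ is algebraic over $\C(\Psi)$ for every $\Psi\in\cA^n$ with constant term $X_*$. Indeed, let $R(X,f_i(X))=0$ with $R\neq0$, and take a multi-index $\kappa$ of least order for which $\partial_X^\kappa R(\Psi,\cdot)$ is a nonzero polynomial. Differentiating the identity according to $\kappa$ and putting $X=\Psi$ gives $\partial_X^\kappa R(\Psi,f_i(\Psi))=0$, since all other terms vanish.

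By \eqref{eq:BS} and \eqref{eq:shift}, we have $\sigma\mu^j\Phi=f^{Nr^j}(\mu^j\Phi)$. Hence $\sigma a$ is algebraic over $\C(a)$, and it has entries in $\C(a)$ when $f$ is rational. By Theorem~\ref{thm:rig}, $\Phi$ is algebraic over $\C(t,z)$, and it is rational when $f$ is rational.

\emph{Part 2: proof of (e).} A holomorphic algebraic function on a connected open semialgebraic set is semialgebraic \cite[\S8.1]{BCR}. This applies to $\Phi$ on $\{\|w(t,z)\|<\varepsilon\}$ and to $f$ on a ball around $X_*$. Put
\[
M=\diag\left(\begin{bmatrix}1&1\\0&1\end{bmatrix},q_1,\ldots,q_s,\zeta\right),
\]
where $\zeta$ is a primitive $N$th root of unity. From $M^k$ we read off $k$, $q^k$, and the integer $j\in[0,N)$ with $k-j\equiv r\pmod N$. For large $k$,
\[
X_k=f^j\big(\Phi(k-j,q^{k-j})\big).
\]
Together with a table of the finitely many remaining iterates, this defines the required map $\pi$.

\emph{Part 3: proof of (f).} In the rational case there are polynomials $U$ (vector-valued) and $V\ne0$ such that
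\begin{equation}\label{eq:UV}
V(k,q^k)\,X_k=U(k,q^k)\qquad\text{for all large }k\equiv r\pmod N .
\end{equation}
Writing $k=k_0+Nl$, this reads $d_lX_{k_0+Nl}=e_l$. Here $d_l$ and $e_l$ are exponential polynomials $\sum p_\gamma(l)\gamma^l$ with distinct nonzero bases $\gamma$, and not all coefficients of $d_l$ vanish.

Consider the $K$-algebra generated by all these bases and nonzero coefficients, their inverses, and the inverses of the differences of distinct bases. By the Nullstellensatz it has a $K$-homomorphism into a finite Galois extension of $K$. Since $X_k\in K^n$, we may assume that all bases and coefficients lie in that extension. The sequence $d_l$ is still a nonzero exponential polynomial, so it is not eventually zero. By the Skolem--Mahler--Lech theorem \cite{EPSW}, its zero set is eventually periodic. Hence $d_l\ne0$ along an infinite arithmetic progression.

Multiply $d_l$ and $e_l$ by the other Galois conjugates of $d_l$. On an infinite arithmetic progression of indices, $X_k$ is now a quotient of $K$-valued linear recurrence sequences with a common denominator that never vanishes. Such sequences are closed under sums and products. Substituting in $f$ and clearing denominators therefore gives the same property on the progression shifted by one, and then on all forward shifts. Interlacing and changing finitely many terms also preserve linear recurrence sequences. So the whole sequence $X_k$ is such a quotient. A block diagonal matrix $M$ of companion matrices over $K$ gives \eqref{eq:power}.
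\end{proof}

\begin{Remark}
Statement (f) shows that the arbitrary constants allowed in \eqref{eq:acc} are not needed. Suppose that $f$ and $X_0$ depend rationally, over $\Q$, on the data of a matrix equation. If \emph{(H1)--(H3)} and (a) hold for one set of algebraically independent data, then $H,M,u,v$ are rational functions of the data, and \eqref{eq:power} holds identically in the data.
\end{Remark}

\section{Application to the Testing of Rational Iterations}

Theorem~\ref{thm:main} replaces a search through all possible algorithms by tests on the given iteration. The first test concerns the map. The degree of a rational map is the largest degree of its numerators and their common denominator, written in lowest terms.

\begin{Theorem}\label{thm:deg}
Let $f$ be a rational map that is holomorphic at a fixed point $X_*$, and suppose that $0<|\lambda|<1$ for all $\lambda\in\lambda(f'(X_*))$. Let $\mathcal B$ be the set of starting points whose iterates are defined and converge to $X_*$.
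\begin{enumerate}
\item If $\deg f^k$ is bounded, then for every $X_0\in\mathcal B$ there are accelerations of all orders.
\item If $\deg f^k$ is unbounded, then the points $X_0\in\mathcal B$ that admit an acceleration of some order lie in a countable union of algebraic hypersurfaces.
\end{enumerate}
\end{Theorem}

\begin{proof}
Assumptions (H1)--(H3) hold on $\mathcal B$. In the first case, let $Z_k$ be the coefficient vector of $f^k$ in lowest terms, scaled so that its first nonzero entry is $1$. By the Tarski--Seidenberg theorem, composition within a fixed degree bound and evaluation at $X_0$ are semialgebraic operations. So (c) holds.

For the second case, let $K_0$ be the algebraic closure of the field generated over $\Q$ by the coefficients of $f$. It is countable. The fixed point $X_*$ is isolated, so its entries and the $q_i$ lie in $K_0$. Suppose that some $X_0\in\mathcal B$ with entries algebraically independent over $K_0$ admits an acceleration. Then \eqref{eq:UV} is a linear system over $K_0(X_0)$ for the coefficients of $U$ and $V$. It therefore has a solution over $K_0[X_0]$ with $V\neq0$. By algebraic independence,
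\[
V(X;k,q^k)\,f^k(X)=U(X;k,q^k)
\]
identically in $X$, and the degrees of $U$ and $V$ in $X$ are bounded independently of $k$. As in Part 3 above, $V(X_0;k,q^k)\ne0$ along an infinite arithmetic progression. So $\deg f^k$ is bounded along it. Since $\deg f^{k+j}\le\deg f^k\deg f^j$, it is bounded for all $k$, a contradiction.
\end{proof}

Matrix linear fractional maps have iterates of bounded degree. This accounts for the discrete-time Riccati iteration and for the square root iteration of \cite{LC16}. A one-way coupling of two scalar Riccati equations already destroys the property, as the following example shows. It is the value iteration for a jump linear system with two modes, one of which is absorbing.

\begin{Corollary}
Let $R_i(x)=h_i+a_i^2x/(1+g_ix)$ with $a_i,g_i,h_i>0$, and let $0<p<1$. The iteration
\[
x_{k+1}=R_1(x_k),\qquad y_{k+1}=R_2\big(px_k+(1-p)y_k\big)
\]
has an attracting positive fixed point. For almost every starting point in its basin, there is no acceleration of any order.
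\end{Corollary}

\begin{proof}
A bounded, strictly increasing, concave smooth function on $[0,\infty)$ that is positive at $0$ has one fixed point, and its slope there lies in $(0,1)$. Applying this to the two equations in turn gives a fixed point whose Jacobian is triangular with diagonal entries in $(0,1)$.

Regard $x_k$ and $y_k$ as rational functions of $x_0$ over $\C(y_0)$. The only pole of $x_k$ is $R_1^{-k}(\infty)$. These points are distinct, because the only periodic points of $R_1$ are its fixed points and $R_1(\infty)\neq\infty$. At the pole of $x_k$, the value of $y_k$ is a nonconstant M\"obius function of $y_0$, so it is finite. Hence $\deg y_{k+1}=\deg y_k+1$, and Theorem~\ref{thm:deg} applies.
\end{proof}

The second test concerns a single orbit computed in exact arithmetic.

\begin{Theorem}\label{thm:dig}
Let \eqref{eq:it} be rational over $\Q$ and satisfy \emph{(H1)--(H3)}. If it has an acceleration, then the numerators and denominators of the entries of $X_k$, in lowest terms, have $O(k)$ digits. The converse holds if $1\notin\lambda(f'(X_*))$.
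\end{Theorem}

\begin{proof}
The first assertion follows from \eqref{eq:power}. For the converse we use an interpolation determinant, a standard device of transcendence theory. The fixed point $X_*$ is isolated, so its entries and the $q_i$ are algebraic numbers. Put $r=N+1$, and let $\phi$ be an entry of the expansion for the class of $r$. By Part 2 of the proof of Theorem~\ref{thm:main}, it suffices to show that $\phi$ is algebraic over $\C(t,z)$.

For a large integer $D$, let $g_1,\ldots,g_R$ be the $R=D^{s+2}$ products $z^\alpha(tz_1)^i\phi^j$ in which all exponents are smaller than $D$. Put
\[
W=\det(\sigma^{j-1}g_i)_{1\le i,j\le R}.
\]
Below, the positive constants $c_i$ do not depend on $D$. Since $\dim\cA/\fm^l=O(l^{s+1})$, an invertible constant linear transformation moves at least half of the $g_i$ into $\fm^l$, with $l\ge c_1R^{1/(s+1)}$. As $\sigma\fm=\fm$, it follows that for large $k$
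\[
\log|W(k,q^k)|\le-c_2R\,D^{1+1/(s+1)}\,k .
\]

For large $k\equiv r\pmod N$, the number $W(k,q^k)$ lies in the number field $\Q(q)$. By the assumption on digits, its denominator and its conjugates are bounded by $\exp(c_3RDk)$. Taking the norm shows that it is either zero or of modulus at least $\exp(-c_4RDk)$. For large $D$ it must therefore vanish for all large $k$ in this class, and $W=0$ by Lemma~\ref{lem:van}.

By Casorati's criterion, the $g_i$ are linearly dependent over the field of $\sigma$-invariant fractions. This field is $\C$. Indeed, order the monomials in $z$ by degree and then lexicographically, and let $h(t)z^\beta$ be the quotient of the lowest terms of a nonzero invariant fraction. Then $h(t+N)q^{N\beta}=h(t)$, which forces $\beta=0$ and $h\in\C$. After subtracting $h$, a nonzero remainder would be invariant with $\beta\neq0$, which is impossible. Thus the $g_i$ are linearly dependent over $\C$, and $\phi$ is algebraic.
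\end{proof}

The second iteration in \eqref{eq:pair} converges r-linearly, and its Jacobian at the limit has eigenvalues $1/2$ and $1$. Its denominators have of the order of $k^2$ digits, so by Theorem~\ref{thm:dig} it has no acceleration.

\section{Concluding remarks}

For algebraic iterations that converge r-linearly to a point of analyticity with a nonsingular Jacobian, the discrete flow property of Lin and Chiang is necessary as well as sufficient for acceleration. Every such iteration that can be accelerated can be read off from the AB-algorithm, and in the rational case it is a normalized power method over the field of its data.

These results concern algorithms that reproduce the iterates $X_{r^m}$ exactly. They do not exclude other fast methods for the same equation, such as Newton's method. Our proof also gives no bound on the size of $M$. Two cases remain open. One is sublinear convergence, which occurs for the square root of a singular matrix. The other is a singular Jacobian, where the first iteration in \eqref{eq:pair} shows that terms such as $q^{k^2}$ must be admitted.

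\end{document}
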